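# Asymptotically Exact Capacity and Delay Tradeoff of Secondary Cellular Networks with Many Independently Sited Bands

Claude

*Autonomous unpublished manuscript*

## Abstract

A secondary service can collect the idle slots of base stations (BSs) in many bands. We determine how much throughput the best scheduler can offer under a packet deadline, without decoupling the queues. The network has $N$ independently sited Poisson bands in the plane, static Poisson users, Bernoulli arrivals and vacancies, a finite link range and no fading. We fix the number $\kappa>1$ of users per BS, let $N\to\infty$, and tolerate a polynomially small loss of lower order than the effect studied.

The capacity at deadline $D$ falls short of the fully pooled value by a fraction $(\gamma(D)+o(1))(\kappa N)^{-j}$. The exponent is $j=3$ for noise-limited coverage. It is $j=1$ for interference-limited coverage with path loss exponent 4 and threshold above 0 dB. The function $\gamma$ is an explicit weighted sum of idle probabilities of single-server queues, one for each possible population of a very small cell.

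For noise-limited coverage without a deadline, we also find how sharp the capacity limit is. Any two fixed quantiles of the max-min fair user rate differ by $\exp(-\Theta(N^{2/3}))$. The least possible loss at the median rate is also $\exp(-\Theta(N^{2/3}))$.

## I. Introduction

Cellular networks are built for their busiest hours, so many of their slots are idle. Traffic that can wait, such as content pushed to caches, is a natural user of these slots. Such traffic has two kinds of freedom: it can move to another band or to a later slot. A designer needs to know how much capacity each freedom provides.

Chen, Liu, Hong, Wang, Thompson and Shi [1] posed this question for $N$ bands with independent Poisson BS layouts. They studied a random access protocol, treated the user queues as independent and identical, and linked space to time through an equation between mean values. They left the analysis of the coupled network open. The coupling matters. With a fixed number of users per BS, the capacity limit in [1, Proposition 3] tends to the full link rate as $N$ grows. That exceeds the supply per user whenever users outnumber BSs.

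Other work on spatial networks treats carrier aggregation without queues [2], cell load equations [3], delay under specified schedulers [4], and guarantees under spatial regulation [5]. We know of no result that gives the optimum over all schedulers in the multi-band Poisson network. We express the delay requirement as a deadline, following the timely throughput framework [6].

Our tools come from load balancing and random matching. Limited flexibility can remove queueing delay when the compatibility graph is an expander [7], but a planar network has no such expansion. Hajek [8] and Anantharam and Salez [9] developed balanced loads on infinite graphs, and Ameen, Sentenac and Yu [10] studied matchings in sparse geometric graphs. Matching of uniform points in a square goes back to [11], [12], with recent refinements in [14]. The related rounding of planar phase transitions by disorder was proved by Aizenman and Wehr [15]. Ding and Wirth [16] found its scale for the random field Ising model.

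A cellular network has a further feature. A BS can be hemmed in by neighbors in its own band, so that its cell holds only a few users. We show that these rare cells determine the whole leading-order tradeoff. For the model of Section II, with $\kappa$ fixed and $N\to\infty$, our contributions are as follows.

- We find the optimal capacity at every deadline, up to and including the first term that depends on the deadline (Theorem 1). Closed forms follow in special cases (Corollary 1).
- We attain this capacity with schedulers that queue a vanishing fraction of the packets. Neither knowledge of the future nor simultaneous reception in several bands improves the term we compute.
- For noise-limited coverage without a deadline, we prove that the transition to overload has width $\exp(-\Theta(N^{2/3}))$ (Theorem 2).

Section II sets up the model and Section III gives its spatial and temporal ingredients. Sections IV and V prove the two theorems. Section VI gives an example and discusses scope, and Section VII concludes. The longer proofs are in the appendices.

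## II. System Model

### A. Secondary access protocol

Time is slotted, and one slot carries one packet at a fixed link rate $R$. Each BS is *vacant*, meaning free of primary traffic, with probability $\Omega\in(0,1]$, independently across BSs and slots.

In each slot a scheduler matches vacant BSs to users in their cells. Thus a BS sends at most one packet, and a user receives in at most one band. The scheduler may randomize and may use the entire state of the network.

### B. Spatial coverage model

The BSs of band $n$ form a Poisson process $\Phi_n$ of unit intensity in $\mathbb R^2$, for $1\le n\le N$. Users are static and form a Poisson process $\Psi$ of intensity
$$\mu=\kappa N,\qquad \kappa>1 .$$
All these processes are independent. The number $\mu$ is the user-BS density ratio of [1].

Fix a link range $r\in(0,\infty)$. We consider two definitions of the cell $V_x$ of a BS $x\in\Phi_n$.

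*Noise-limited (NL).* The cell is the Voronoi cell of $x$ in $\Phi_n$, intersected with the disc $B(x,r)$.

*Interference-limited (IL).* All BSs radiate constantly and the path loss exponent is 4. With bandwidth $W$, assume $\theta=2^{R/W}-1>1$, and set
$$V_x=\Big\{y\in B(x,r):\ |y-x|^{-4}\ge\theta\sum_{x'\in\Phi_n\setminus\{x\}}|y-x'|^{-4}\Big\}.\tag{1}$$

In both cases only the nearest BS of each band can serve a user.

### C. Temporal queueing model

In each slot a packet arrives for each user with probability $\lambda$, independently of everything else. The system starts empty. A packet is timely if it is delivered at most $D$ slots after its arrival, where $D\in\{0,1,\dots,\infty\}$.

The throughput of a scheduler is
$$\limsup_{L\to\infty}\ \limsup_{T\to\infty}\ \frac{\mathbb E[\text{timely deliveries to users in }[0,L]^2\text{ in the first }T\text{ slots}]}{\mu L^2T}.$$
Let $\mathcal L_N(\lambda,D)$ be the infimum over schedulers of $1-\text{throughput}/\lambda$. Some users lie in no cell, so this loss is positive. For a tolerance $\varepsilon_N$, define the capacity
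$$C_N(D)=\sup\{\lambda\in(0,1):\ \mathcal L_N(\lambda,D)\le\varepsilon_N\}.$$
Multiplying by $R$ converts it to bits per second. If every vacant slot could serve any user, the capacity would be
$$C_0=\Omega/\kappa<1 .$$

Throughout, $N$ is large. The letters $c$ and $M$ denote positive constants that may change from line to line. They may depend on the fixed parameters but not on $N$. The area of a set $U$ is $|U|$.

## III. Methodology and Preliminaries

### A. Overall methodology

A BS wastes a vacant slot when no packet in its cell is waiting. No scheduler can make it waste less than it would if all packets in its cell were reserved for it. This gives a converse in terms of single-server queues.

The main task is to show that this is asymptotically the only waste. We let each very small cell run its own queue. We then prove that the other BSs can absorb almost all remaining traffic in every slot, although their mean spare capacity is a vanishing fraction of the total.

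### B. The distribution of small cells

Let $V$ be the cell of a typical BS, placed at the origin. Set
$$(j,K)=\Big(3,\ \frac{8\pi^2}{45}\Big)\ \text{ in NL},\qquad (j,K)=\Big(1,\ (\theta^{1/4}-\theta^{-1/4})^2\Big)\ \text{ in IL}.\tag{2}$$

To remove long-range dependence we use a *local cell* $V_x^\circ$. In NL it equals $V_x$. In IL it is defined by (1) with the sum replaced by
$$N+\sum_{x'\in\Phi_n:\ 0<|x'-x|\le2r}|y-x'|^{-4}.$$
The local cell depends only on $\Phi_n\cap B(x,2r)$, and local cells of one band have disjoint interiors. Also $V_x^\circ\subset B(x,r_N)$, where $r_N=r$ in NL and $r_N=N^{-1/4}$ in IL.

Call $x$ *small* if $|V_x^\circ|\le a$. We take $a=N^{-9/10}$, except in Appendix III, which treats NL with $a=N^{-1/3}$. Lemmas 1 and 4 hold for both choices.

**Lemma 1.** Let $U$ be $V$ or $V^\circ$.

(a) For each $u>0$, $\mu^j\,\mathbb P(|U|\le u/\mu)\to Ku^j$. Moreover $\mathbb P(|U|\le v)\le Mv^j$ for $v\le N^{-2/3}$, and for all $v$ in NL.

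(b) $\mathbb P(B(0,u)\not\subset V)\le Mu^2$ for $u\le r$, and $\mathbb P(V^\circ\not\subset V)\le e^{-cN}$.

(c) If $Y$ counts the small BSs of all bands in a set $B$ of diameter at most $8r$, then $\mathbb Ee^Y\le\exp(MNa^j|B|)$.

*Proof.* See Appendix I. ∎

In NL the smallest cells are triangles, as is familiar from extreme value results for Voronoi tessellations [17]. The gamma fit used in [1] would give the exponent $3.5$ in place of $3$.

### C. The single-cell queue

Consider one BS serving $k$ users alone. In each vacant slot it sends the oldest unexpired packet, if there is one. Let $w_k(D,\lambda)$ be the long-run fraction of vacant slots in which it sends nothing.

For finite $D$ and $\lambda<1$ the queue is a finite Markov chain. It empties after $D+1$ slots without arrivals, so it converges to a unique stationary law.

**Lemma 2.** On every sample path and finite horizon, the oldest-first rule maximizes the number of timely deliveries. The quantity $w_k(D,\lambda)$ is continuous in $\lambda$ and nonincreasing in $k$ and $D$. Moreover,
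$$w_k(0,\lambda)=(1-\lambda)^k,\qquad \lim_{D\to\infty}w_k(D,\lambda)=w_k(\infty,\lambda)=(1-k\lambda/\Omega)^+ .$$

*Proof.* We use the standard exchange argument [18]. Consider the first slot in which an optimal schedule departs from the rule, and let $p$ be the packet the rule would send. If the schedule never sends $p$, send $p$ in this slot instead. If it sends $p$ later, exchange the two actions. Any displaced packet expires no earlier than $p$, so no delivery is lost. Repeating this proves optimality.

Monotonicity follows from optimality. One extra packet changes the optimum by at most one, which gives continuity in $\lambda$. The value at $D=0$ is immediate.

Finally, the throughput is at most $\min(k\lambda,\Omega)$. Cut time into frames of length $\lfloor D/2\rfloor$ and serve the arrivals of each frame in the next frame. By the law of large numbers, this approaches the bound as $D\to\infty$. ∎

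Define the *tradeoff function*
$$\gamma(D)=\sum_{k\ge0}\nu_k\,w_k(D,C_0),\qquad 
\nu_k=\begin{cases}\dfrac{8\pi^2}{15}(k+1)(k+2)&\text{in NL},\\[2mm](\theta^{1/4}-\theta^{-1/4})^2&\text{in IL}.\end{cases}\tag{3}$$
By Lemma 2 the sum converges, and $\gamma(D)\downarrow\gamma(\infty)$.

Given $\lambda_N\to C_0$, put $F_N(u)=\sum_k w_k(D,\lambda_N)e^{-u}u^k/k!$. This function is nonincreasing, is at most $e^{-\lambda_Nu}$, and converges locally uniformly.

By Lemma 1(a), the measures $\mu^j\mathbb P(\mu|U|\in du)$ converge on bounded intervals to $jKu^{j-1}du$. The polynomial bound in that lemma and the exponential bound on $F_N$ control the tails. Since $\nu_k=jK(k+j-1)!/k!$, for each fixed $\alpha>0$ we obtain
$$\mu^j\,\mathbb E F_N(\alpha\mu|U|)\to\alpha^{-j}\gamma(D),\qquad U\in\{V,V^\circ\}.\tag{4}$$

## IV. Capacity-Delay Tradeoff Analysis

### A. Useful lemmas

Divide the plane into squares of a small fixed side $s\le\min(1,r/3)$, called *pixels*. Let $\Lambda$ be a square of side $L=s2^{i_0}\ge1$ made of pixels.

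A *flow* $J$ is an antisymmetric function on pairs of pixels of $\Lambda$ that share an edge. Its divergence is the net outflow from a pixel. For a function $\xi$ on pixels, $\xi(B)$ denotes its sum over $B$. The first lemma is a form of dyadic balancing, as in [11].

**Lemma 3.** Suppose that for each $0\le i<i_0$ there are numbers $m_i,b_i$ such that $|\xi(B)-m_i|\le b_i$ for every dyadic square $B$ of side $s2^i$. Then
$$\xi=\operatorname{div}J+4^{-i_0}\xi(\Lambda)\qquad\text{for a flow with }\ \|J\|_\infty\le4\sum_i b_i2^{-i}.$$

*Proof.* Let $\xi_i$ be obtained by averaging $\xi$ over the dyadic squares of side $s2^i$. The function $\xi_i-\xi_{i+1}$ is bounded by $2b_i4^{-i}$ and sums to zero on each square of the next size. Within such a square, equalize it along rows and then along columns. This uses a flow of at most $2^{i+1}\cdot2b_i4^{-i}$ on each edge. Sum over $i$. ∎

Now consider one slot, with $0.9\,C_0\le\lambda\le C_0$. Give the users independent Bernoulli($\lambda$) marks $A_y$, independent of the geometry and the vacancies. Each user makes a request $Q_y\in[0,A_y]$.

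Call the requests *admissible* if $A-Q$ is a sum of nonnegative contributions from small BSs, each supported in the local cell of its BS and of total mass at most a constant $M_0$. Define the imbalance of pixel $z$ by
$$\xi_z=\sum_{y\in z}Q_y-\#\{\text{vacant BSs in }z\text{ that are not small}\}.\tag{5}$$

**Lemma 4 (pooling).** Let $s$ be small enough and let the requests be admissible. The following holds outside an event of probability at most $L^2e^{-cNa}$.

Suppose $\xi=\operatorname{div}J+\eta$ on $\Lambda$, with $\|J\|_\infty\le\Omega Ns^2/20$. Then the requests in $\Lambda$ can be fractionally matched to the vacant BSs in $\Lambda$ that are not small, leaving unserved at most
$$\sum_z\eta_z^++\#\{\text{BSs within distance }r\text{ of }\partial\Lambda\}.$$

*Proof.* See Appendix II. ∎

A fractional matching in a finite bipartite graph is a mixture of matchings. A scheduler can therefore realize it in expectation.

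### B. General result for the capacity-delay tradeoff

**Theorem 1.** Consider NL, or IL with $\theta>1$. Fix $\kappa>1$, $\Omega$, $r$ and $D\in\{0,1,\dots,\infty\}$. Suppose that $N^{-\beta}\le\varepsilon_N=o(N^{-j})$ for some constant $\beta$. Then, as $N\to\infty$,
$$\boxed{\,C_N(D)=\frac{\Omega}{\kappa}\left(1-\frac{\gamma(D)+o(1)}{(\kappa N)^{j}}\right)}\tag{6}$$
with $j$ and $\gamma$ given by (2) and (3). The formula is unchanged if schedulers know the future and users may receive in several bands at once.

*Proof.* We first prove achievability. Since $\gamma(D)\downarrow\gamma(\infty)$, it suffices to treat finite $D$. Fix $\chi>\gamma(D)$ and put $\lambda=\lambda_N=C_0(1-\chi\mu^{-j})$.

*Step 1: the scheduler.* For a small BS $x$, let $V_x'$ be the part of $V_x^\circ$ outside the local cells of all other small BSs. Call the users in $V'_x$ its private users. The BS runs the oldest-first queue for them. If $V_x^\circ\not\subset V_x$, we count its transmissions as lost. By Lemma 1(b), this costs a fraction at most $Me^{-cN}$.

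A private user makes a request when one of its packets is in its last slot and the small BS is not sending that packet. Every other user makes a request when a packet arrives.

Tile the plane with copies of $\Lambda$, where $L$ is of order $N^{\beta+1}$. In each tile and slot, use a maximum matching between requesting users and vacant BSs that are not small. Drop the unmatched requests.

No user receives twice in a slot. Indeed, if a private user makes a request, then any packet its small BS sends in that slot is also expiring. Each user has at most one expiring packet, so that packet belongs to someone else.

*Step 2: the requests are admissible.* Long-run averages may be computed with the single-cell queues in equilibrium. For a private user, let $A_y$ indicate an arrival $D$ slots ago. For any other user, let it indicate an arrival now.

Given the geometry and the vacancies, these marks are independent Bernoulli($\lambda$) variables. Each small BS has sent at most $D+1$ of the marked packets. Thus the requests are admissible with $M_0=D+1$.

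*Step 3: the mean imbalance is nonpositive.* Condition on the band of a typical BS. A fixed point lies in the local cell of a small BS of another band with probability at most
$$\zeta=Na\,\mathbb P(\text{small})=O(N^{-4/5}).$$
For fixed $\alpha<1$, Markov's inequality gives
$$\mathbb P(\text{small},\ |V'|<\alpha|V^\circ|)\le\frac{\zeta\,\mathbb P(\text{small})}{1-\alpha}=O(Na^{2j+1})=o(N^{-j}).$$
Applying (4) and letting $\alpha\uparrow1$ yields
$$\limsup_N\ \mu^j\,\mathbb E[F_N(\mu|V'|);\text{small}]\le\gamma(D).$$

Every packet is either sent by a small BS or becomes a request. Hence, for large $N$,
$$\mathbb E\xi_z=s^2\big(\lambda\mu-\Omega N+\Omega N\,\mathbb E[F_N(\mu|V'|);\text{small}]\big)\le0 .$$

*Step 4: the fluctuations can be routed.* The field $\xi$ is stationary, and its range of dependence is bounded uniformly in $N$. It is a difference of two Poisson counts of mean $O(N)$, plus a correction. The correction is bounded by a constant times the number of small BSs within distance $r$ of the pixel. Lemma 1(c) therefore gives $\|\xi_z-\mathbb E\xi_z\|_p\le M_p\sqrt N$ for each fixed $p\ge2$.

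Split the pixels into boundedly many classes of independent variables. The Marcinkiewicz–Zygmund inequality gives
$$\|\xi(B)-\mathbb E\xi(B)\|_p\le M_p\sqrt N\,2^i\tag{7}$$
for dyadic squares of side $s2^i$.

There are polynomially many such squares. Taking $p$ large, we see that the hypothesis of Lemma 3 holds with $b_i=N^{3/5}2^i$, except with probability $O(N^{-2\beta-2})$. The resulting flow is $O(N^{3/5}\log N)$, so Lemma 4 applies.

The unserved requests then number at most $\xi(\Lambda)^+$ plus the boundary count. By Step 3 and (7), this has mean at most $MNL$. On the exceptional events we bound the loss by $\Psi(\Lambda)$ and use the Cauchy–Schwarz inequality. Dividing by $\lambda\mu L^2$ gives a loss of $O(N^{-\beta-1})\le\varepsilon_N$. Letting $\chi\downarrow\gamma(D)$ proves the lower bound in (6).

*Step 5: the converse.* By Lemma 2, no BS can deliver more than the oldest-first queue fed by all users in its cell. This holds on every sample path, so it allows knowledge of the future and reception in several bands. Sum over the BSs within distance $r$ of a large square. For any rates $\lambda_N$, this gives
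$$\lambda_N\big(1-\mathcal L_N(\lambda_N,D)\big)\le C_0\big(1-\mathbb EF_N(\mu|V|)\big).\tag{8}$$

Choose feasible rates $\lambda_N\ge C_N(D)-N^{-j-1}$. By (8) and achievability, $\lambda_N\to C_0$. Now (4), (8) and $\varepsilon_N=o(N^{-j})$ give the upper bound in (6). ∎

Only private users ever wait, and they form a fraction at most $\zeta$ of all users. So for each fixed $\chi>\gamma(\infty)$, the rate $C_0(1-\chi\mu^{-j})$ is carried within tolerance with a mean waiting time of $O(N^{-4/5})$ slots.

### C. The tradeoff in special cases

**Corollary 1.** The endpoints of the tradeoff are as follows. The last column assumes that $\kappa$ is an integer.

| | $\gamma(0)$ | $\gamma(\infty)$ |
|---|---|---|
| IL | $(\theta^{1/4}-\theta^{-1/4})^2\,\kappa/\Omega$ | $(\theta^{1/4}-\theta^{-1/4})^2(\kappa+1)/2$ |
| NL | $\frac{16\pi^2}{15}(\kappa/\Omega)^3$ | $\frac{2\pi^2}{45}(\kappa+1)(\kappa+2)(\kappa+3)$ |

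If $\Omega=1$ and $D$ is finite, every term of (3) is given by
$$\frac1{w_k(D,\lambda)}=[z^D]\ \frac1{(1-\lambda+\lambda z)^k-z},\tag{9}$$
where $[z^D]$ extracts the coefficient of $z^D$.

*Proof.* For the table, substitute Lemma 2 into (3) and sum.

When $\Omega=1$, a packet is timely exactly when at most $D$ accepted packets are ahead of it. The number of accepted packets present after the arrivals therefore evolves by $X'=\min\{D+1,(X-1)^++A\}$. Here $A$ has generating function $P(z)=(1-\lambda+\lambda z)^k$.

The balance equations at states $0,\dots,D$ show that the stationary probabilities are the first $D+2$ coefficients of $w_kP(z)(1-z)/(P(z)-z)$. They sum to one, which gives (9). ∎

## V. Capacity Limit and Scaling

This section treats NL with $D=\infty$. Theorem 1 locates the capacity limit up to $o(N^{-3})$. We now ask how closely the users share one limit, as the homogeneity assumption of [1] would require.

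### A. Fair rates

Let each covered user $y$ split one unit of load among the BSs whose cells contain it. Write $f_{yx}$ for the shares and $\ell_x=\sum_yf_{yx}$ for the loads. The *level* of a location is
$$b(y)=\min\{\ell_x:y\in V_x\},$$
with $b(y)=\infty$ if no cell contains $y$. Following [8], the allocation is *balanced* if $f_{yx}>0$ implies $\ell_x=b(y)$.

For finitely many users, minimizing $\sum\ell_x^2$ gives a balanced allocation. Its loads are unique and cannot decrease when users are added. To see this, let $f'$ be balanced for a superset of the users, and suppose $S=\{x:\ell_x>\ell'_x\}$ is nonempty. Some user $y$ sends more to $S$ under $f$ than under $f'$. So there are $x\in S$ and $x'\notin S$ with $f_{yx}>0$ and $f'_{yx'}>0$. Then $\ell_x\le\ell_{x'}\le\ell'_{x'}\le\ell'_x<\ell_x$, a contradiction.

In the plane, define $\ell$ as the increasing limit over finite sets of users. These loads are stationary, and a subsequential limit of the allocations is balanced.

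Let $b=b(0)$, and let $b^+$ be the level at the origin after a user is added there. By Slivnyak's theorem, $b^+$ is the level of a typical user. Counting load in a large square gives
$$\mu\,\mathbb P(b^+\in I)=N\,\mathbb E[\ell;\ \ell\in I]\tag{10}$$
for Borel sets $I\subset[0,\infty)$, where $\ell$ is the load of a typical BS. The max-min fair rate of a typical user is
$$G=\Omega/\max(1,b^+).$$

**Lemma 5.** (a) For $\lambda\le\Omega$, $\mathcal L_N(\lambda,\infty)=\mathbb E(1-G/\lambda)^+$.

(b) Adding a user at the origin raises the loads by at most one in total. Every load that changes lies in $[b,b^+]$ both before and after the change.

*Proof.* (a) Put $t=\Omega/\lambda$ and $S=\{x:\ell_x<t\}$. Users covered by $S$ place all their load on $S$, and each has throughput at most $\lambda$. All other users depend on BSs outside $S$, each of which delivers at most $\lambda t$ per slot. The throughput per unit area is thus at most $\lambda N\,\mathbb E\min(\ell,t)$. By (10), this equals $\mu\,\mathbb E\min(\lambda,G)$.

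Conversely, tile the plane with large squares. In each square, balance the users farther than $r$ from its boundary, obtaining loads $\ell'\le\ell$. The weights $f'_{yx}/\max(1,\ell'_x)$ form a fractional matching. Sample it independently in each slot. Each such user is offered service at no less than its fair rate. Now let the squares grow.

(b) First take finitely many users, and assume the new user is covered. The set $\{\ell<b\}$ already carries every user it covers, and it does not cover the new user. Its loads therefore cannot rise.

After the addition, the BSs with load at most $b^+$ carry every user they cover, including the new one. They therefore receive the entire increase of one unit. Both conclusions pass to the infinite limit, using Fatou's lemma for the total. ∎

### B. Width of the transition

**Proposition 1.** In NL there is a number $t=\kappa+O(1/N)$ such that
$$\mathcal L_N(\Omega/t,\infty)\le e^{-cN^{2/3}},\qquad \mathbb P\big(|b^+-t|>e^{-cN^{2/3}}\big)\to0 .$$

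*Proof.* See Appendix III. ∎

**Proposition 2.** In NL, fix $m\in(0,1/2)$. For large $N$, every compact interval $I$ with $\mathbb P(b^+\in I)\ge2m$ has length at least $e^{-MN^{2/3}}$, where $M$ depends on $m$.

*Proof.* See Appendix IV. ∎

**Theorem 2.** Consider NL with fixed $\kappa>1$, $\Omega$ and $r$. Let $G_q$ be the $q$-quantile of $G$. For fixed $0<q<q'<1$, as $N\to\infty$,
$$G_{q'}-G_q=\exp\big(-\Theta(N^{2/3})\big),\qquad \mathcal L_N(G_{1/2},\infty)=\exp\big(-\Theta(N^{2/3})\big).$$
The median is $G_{1/2}=C_0\big(1-(\gamma(\infty)+o(1))\mu^{-3}\big)$.

*Proof.* Proposition 1 puts every fixed quantile within $Me^{-cN^{2/3}}$ of $\Omega/t$. The loss formula of Lemma 5(a) is Lipschitz in $\lambda$ near $C_0$. This proves both upper bounds.

The interval $[G_q,G_{q'}]$ has probability at least $q'-q$. Proposition 2, applied to its image under $u\mapsto\Omega/u$, bounds its length from below. Lemma 5(a) then gives the lower bound on the loss, since
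$$\mathcal L_N(G_{1/2},\infty)\ge(G_{1/2}-G_{1/4})/4 .$$

Finally, take $\varepsilon_N=N^{-4}$. The rate $G_{1/2}$ is feasible, and $\mathcal L_N(\lambda,\infty)\ge(1-G_{1/2}/\lambda)/2$ for $\lambda\le\Omega$. Hence $C_N(\infty)=G_{1/2}+O(N^{-4})$, and Theorem 1 gives the median. ∎

## VI. Numerical Example and Discussions

Take $\Omega=1$ and $\kappa=2$. Formula (9) gives $w_k(1,\tfrac12)=4^{-k}/(1-k2^{-k})$, and (3) gives the following values.

| | $D=0$ | $D=1$ | $D=\infty$ |
|---|---|---|---|
| IL: $\gamma(D)/K$ | 2 | 1.657 | 1.5 |
| NL: $15\gamma(D)/(8\pi^2)$ | 16 | 7.227 | 5 |

One slot of waiting recovers about 69% of the gain from unlimited waiting in IL, and about 80% in NL.

Interference changes the order of the tradeoff. In IL one close neighbor is enough to make a cell tiny, while in NL three are needed. This accounts for the exponents 1 and 3. The link range $r$ affects neither constant.

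Our results are asymptotic, with $\kappa$ and $R$ fixed, and give no error bound for a particular small $N$. Unlike [1], we assume static users, unit packets and no fading, and we optimize over schedulers that coordinate large regions. We do not treat interference thresholds $\theta\le1$. Theorem 2 is proved only for NL.

## VII. Conclusions

In the model studied here, many independently sited bands make the network behave almost like a single pool, even if no packet may wait. To leading order, the remaining deficit comes from rare cells with few users. Delay tolerance adds capacity by keeping those cells busy, and (6) gives the amount. For noise-limited coverage without a deadline, all but a vanishing fraction of users share one capacity limit, and the spread of their rates is $\exp(-\Theta(N^{2/3}))$.

## Appendix I: Proof of Lemma 1

*The NL case.* Let $p_1,p_2,p_3$ be the three nearest neighbors of the origin in its band, and put $\rho_i=\min(r,|p_i|)$.

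The cell contains the half-disc $\{|y|\le\rho_2/2,\ y\cdot p_1\le0\}$, so its width in every direction is at least $\rho_2/2$. Some unit vector $e$ satisfies $e\cdot p_1\le0$ and $e\cdot p_2\le0$, and the cell contains $\rho_3e/2$. A planar convex set has area at least half its diameter times its least width. Hence $|V|\ge\rho_2\rho_3/8$.

Count triples of points, treating the case $\rho_3=r$ separately. For $H\ge0$ this gives
$$\mathbb P(\rho_2\rho_3\le8v,\ \rho_3^2>Hv)\le M\int_{Hv}^\infty\min(u^2,v^4u^{-2})\,du+Mv^4\le\frac{Mv^3}{1+H}+Mv^4 .\tag{11}$$
Taking $H=0$ proves the upper bound in (a).

On the event $\rho_3^2\le Hv$, rescale lengths by $v^{-1/2}$ and let $v\to0$. The three nearest points have joint density $v^3(1+o(1))$. The other points and the boundary of $B(0,r)$ recede to infinity. By dominated convergence, followed by $H\to\infty$ in (11),
$$v^{-3}\mathbb P(|V|\le v)\to\tfrac16\operatorname{Leb}\{(p_1,p_2,p_3):\text{their three half-planes intersect in area}\le1\}.$$
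An intersection of finite area is a triangle.

Let $h_i=|p_i|/2$ and let $\phi_i$ be the direction of $p_i$, so that $dp_i=4h_i\,dh_i\,d\phi_i$. Let $\alpha_i$ be the angle of the triangle opposite side $i$, and put $\Pi=\prod\sin\alpha_i$. The area of the triangle is $(\sum h_i\sin\alpha_i)^2/(2\Pi)$. The integral of $h_1h_2h_3$ over the set where this is at most one equals
$$\frac{(2\Pi)^3}{720\,\Pi^2}=\frac{\Pi}{90}.$$

Rotations and the two cyclic orders contribute a factor $4\pi$. Since $\Pi=\frac14\sum\sin2\alpha_i$, we have $\int_{\alpha_1+\alpha_2<\pi}\Pi\,d\alpha_1d\alpha_2=3\pi/8$. The limit is therefore
$$\frac{64}{6}\cdot4\pi\cdot\frac{3\pi}{8}\cdot\frac1{90}=\frac{8\pi^2}{45}.$$
Part (b) follows from $\mathbb P(|p_1|<2u)\le4\pi u^2$.

*The IL case.* Let $I=\sum|x'|^{-4}$, summed over the other BSs of the band. Separate the points within distance $t^{-1/4}$ and apply Markov's inequality to the rest. This gives $\mathbb P(I>t)\le2\pi t^{-1/2}$.

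If $|y|\le(16I)^{-1/4}$, the interference at $y$ is at most $16I$. So $V$ contains the centered disc of radius $\min\{r,(16\theta I)^{-1/4}\}$. The same holds for $V^\circ$ with $16I+N$ in place of $16I$. This proves the first claim in (b). It also shows that, for $v\le N^{-2/3}$,
$$|U|\le v\quad\Longrightarrow\quad I\ge cv^{-2},\tag{12}$$
which proves the upper bound in (a).

Throughout $B(0,r)$, the interference from BSs beyond distance $2r$ is at most $16\sum_{|x'|>2r}|x'|^{-4}$. This sum has finite exponential moments, so it exceeds $N$ with probability at most $e^{-cN}$. That completes (b).

Now take $v=u/\mu$. Let $p$ be the nearest neighbor and $\rho=|p|$. Write $K_\theta$ for the IL constant in (2). If $\rho\le2r$, then $U$ lies in the disc $\{|y-p|\ge\theta^{1/4}|y|\}$, whose area is $\pi\rho^2/K_\theta$. Hence $\mathbb P(|U|\le v)\ge(1+o(1))K_\theta v$.

For the reverse bound, put $I'=I-\rho^{-4}$. Two points lie within distance $t^{-1/5}$ with probability $O(t^{-4/5})$. Markov's inequality for the points beyond that distance then gives $\mathbb P(I'>t)=O(t^{-3/5})$.

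Fix a small $\delta>0$. If $|U|\le v$ and $I'+N>\delta\rho^{-4}$, then (12) forces $I'\ge c_\delta v^{-2}$. This has probability $o(v)$.

If instead $I'+N\le\delta\rho^{-4}$, all other BSs are at distance at least $\delta^{-1/4}\rho$. On the disc above, their interference plus $N$ is then at most $M\delta|y-p|^{-4}$. So $U$ contains the corresponding disc for the threshold $\theta(1+M\delta)$. It follows that
$$\mathbb P(|U|\le v)\le K_{\theta(1+M\delta)}\,v+o(v).$$
Let $\delta\to0$.

*Part (c).* In both cases, being small implies an increasing event, namely $\{\rho_2\rho_3\le8a\}$ or $\{I\ge ca^{-2}\}$. This event has probability $O(a^j)$ at any fixed intensity.

Let $Y_n$ be the count in band $n$. Then $e^{Y_n}-1\le Y_ne^{\Phi_n(B)}$. Weighting the Poisson law by $e^{\Phi_n(B)}$ multiplies its intensity on $B$ by $e$, with a bounded normalizing factor. The Mecke formula therefore gives $\mathbb Ee^{Y_n}\le1+Ma^j|B|$. Multiply over the $N$ bands. ∎

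## Appendix II: Proof of Lemma 4

Among the BSs that are not small, call $x$ *large* if $B(x,3s)\subset V_x$, and *medium* otherwise. A large BS covers its own pixel and the four adjacent ones. By Lemma 1, a typical BS fails to be large with probability at most $\delta/2$, where $\delta=Ms^2$ and $M$ does not depend on $s$.

For small fixed $s$, the following hold throughout $\Lambda$, except with probability $L^2e^{-cNa}$.

1. Every BS satisfies $V_x^\circ\subset V_x$.
2. Each pixel has at least $\Omega Ns^2/2$ vacant large BSs and at most $\delta Ns^2$ medium BSs. Its total request lies between $0.8\,\Omega Ns^2$ and $2Ns^2$.
3. The requests in the local cell of each medium BS total at least $\Omega N|V_x^\circ|/4$.
4. For each user $y$, the sum of $1/|V_x^\circ|$ over medium BSs with $y\in V_x^\circ$ is at most $\delta N$.

Item 1 is Lemma 1(b). The BS counts in item 2 are sums over independent bands of variables dominated by Poisson counts, so Bernstein's inequality applies. The marked users form a Poisson process, and Lemma 1(c) controls the mass that small BSs remove from a pixel.

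For item 3, a medium local cell has at least $\Omega N|V_x^\circ|/2$ marked users, except with probability $e^{-cNa}$. Only small BSs within distance $2r_N$ of $x$ can remove any of them. Since $Na^jr_N^2=O(1)$, we may apply Lemma 1(c) to a grid of discs of radius $3r_N$. It bounds the number of such BSs by $\Omega Na/(4M_0)$, with failure probability $Me^{-cNa}$ per disc.

For item 4, the bands contribute independent terms in $[0,1/a]$. By Campbell's formula, each term has mean $\mathbb P(\text{medium})\le\delta/2$. Chernoff's bound gives failure probability $e^{-cNa}$. Union bounds, using the Mecke formula for users and BSs, complete the claim.

Now let each vacant medium BS in $\Lambda$ serve one unit, divided in proportion to the requests in its local cell. Discard the parts sent outside $\Lambda$. By items 3 and 4, this serves at most a fraction $4\delta/\Omega\le1/4$ of any request.

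Let $p_z$ be the amount served to users in $z$. Let $q_z$ be the number of vacant medium BSs in $z$, and let $\eta'_z$ be the amount they discard. Both $p_z$ and $q_z$ are at most $MNs^4$, with $M$ independent of $s$.

Route each served amount from the pixel of its BS to the pixel of its user, first horizontally and then vertically. A horizontal edge carries only mass that starts in one of $O(r/s)$ pixels of its row. A vertical edge carries only mass that ends in one of $O(r/s)$ pixels of its column. Thus, for small $s$,
$$q-p=\operatorname{div}J'+\eta',\qquad\|J'\|_\infty\le MNs^3\le\Omega Ns^2/20 .$$

Let $U_z$ be the remaining request in $z$, and let $F_z$ be the number of vacant large BSs there. Both are at least $\Omega Ns^2/2$, and
$$U-F=\xi+q-p=\operatorname{div}(J+J')+\eta+\eta'.$$

Whenever $J+J'$ is positive from $z$ to $z'$, assign that amount of request in $z$ to the large BSs in $z'$. Each pixel exports and imports at most $0.4\,\Omega Ns^2$, so this is feasible. Finally, match what remains within each pixel. The amount left unserved in $z$ is $(\eta_z+\eta'_z)^+$. Only BSs within distance $r$ of $\partial\Lambda$ contribute to $\eta'$, and each contributes at most one. ∎

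## Appendix III: Proof of Proposition 1

We use two published results.

*Leighton–Shor* [12], [13, Section 4.7]. Take $n\ge2$ independent uniform points in a square of side $L$. With probability at least $1-M/n$, their empirical measure can be transported to the uniform probability measure with no mass moving farther than $ML(\log n)^{3/4}/\sqrt n$.

*A moment inequality* [19, Theorem 2]. Let $Z$ be a function of independent variables, and let $Z^{(z)}$ be its value after variable $z$ is resampled. For $p\ge2$,
$$\|Z-\mathbb EZ\|_p\le4\sqrt p\,\Big\|\Big(\sum_z(Z-Z^{(z)})^2\Big)^{1/2}\Big\|_p .\tag{13}$$

Take $a=N^{-1/3}$. By Lemma 1, small BSs have bounded density, and their local counts have bounded exponential moments. Fix $s$ as in Lemma 4. Put $h=\epsilon N^{2/3}$ and choose $2^{i_0}\in(e^h/2,e^h]$. The constants $M$ below do not depend on the small number $\epsilon$.

*Step 1: the level.* For a square $B$, fractionally assign users in $B$ to small BSs in $B$ that cover them. Each user supplies at most 1 and each BS accepts at most $t$. Let $H_t(B)$ be the least possible total unused capacity of these BSs, and put $d(t)=\mathbb EH_t(\Lambda)/L^2$.

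The function $d$ is nonnegative and $M$-Lipschitz, with $d(0)=0$. We may therefore choose $t\in[\kappa,\kappa+M/N]$ with
$$Nt-d(t)=\mu.\tag{14}$$

Put $\lambda=\Omega/t$ and fix an optimal assignment $f$ for $\Lambda$. Let $H^f(B)$ be the capacity it leaves unused in $B$. Let $Y_\partial(B)$ count the small BSs in $B$ within distance $2r$ of $\partial B$. Then
$$|H^f(B)-H_t(B)|\le tY_\partial(B).\tag{15}$$
Indeed, the other small BSs in $B$ cover only users in $B$, and they share no users with BSs outside $B$. Their assignments can be transferred from either optimization problem to the other.

*Step 2: concentration.* Let $B$ be dyadic with side $s2^i$. Apply (13) to $Z=H_t(B)$, using the contents of the pixels within distance $2r$ of $B$ as variables.

Resampling a pixel affects only small BSs within distance $2r$ of it, and deleting one small BS changes $Z$ by at most $t$. Thus $|Z-Z^{(z)}|\le tY_z$, where $Y_z$ counts these BSs before and after resampling. The $Y_z$ have bounded range of dependence, and $\mathbb Ee^{Y_z/2}\le M$.

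Split them into boundedly many independent classes, each of size at most $n=M4^i$. For $u\ge1$,
$$\mathbb E\exp\big(Y_z^2\mathbf 1_{Y_z\le u}/(4u)\big)\le1+M/u .$$
Within one class it follows that
$$\mathbb P\Big(\sum Y_z^2\ge u^2\Big)\le Mne^{-u/2}+e^{Mn/u-u/4}.$$
This is at most $2e^{-u/8}$ once $u$ exceeds a constant times $\sqrt n$. Hence (13) gives
$$\|H_t(B)-\mathbb EH_t(B)\|_p\le M\sqrt p\,(2^i+p).\tag{16}$$

*Step 3: one slot.* Draw fresh Bernoulli($\lambda$) marks and set $Q_y=A_y(1-\sum_xf_{yx})$. These requests are admissible. Let $\omega_x$ indicate vacancy, and let a small BS $x$ serve $y$ with weight $\omega_xf_{yx}/t$.

Since $t\ge1$, these weights together with any fractional service of the requests form a fractional matching. If all requests were met, each user would be served with probability exactly $\lambda$.

Let $n_z$ and $v_z$ count the marked users and the vacant BSs in $z$. Define
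$$e_z=\sum_{\text{small }x\in z}\Big(\omega_x-\sum_yA_yf_{yx}\Big).$$
Then
$$\xi=n-v+e+\operatorname{div}J_0,$$
where $J_0$ routes each amount $A_yf_{yx}$ from $x$ to $y$. Except with probability $Me^{-h}$, all local counts of small BSs are at most $Mh$, and so $\|J_0\|_\infty\le Mh$.

Apply the Leighton–Shor theorem to the marked users and to the vacant BSs, conditionally on their numbers. Except with probability $Me^{-h}$, the transport distances are at most $Mh^{3/4}/\sqrt N=M\epsilon^{3/4}$. Only uniform mass within that distance of a pixel boundary changes pixel. Hence $n-v$ is a constant plus the divergence of a flow bounded by $M\epsilon^{3/4}N$.

It remains to route $e$. Given the geometry, $e(B)$ is a sum of independent terms bounded by one. Its mean is $\lambda H^f(B)$, and its variance is at most $1+t$ times the number of small BSs in $B$. Except with probability $Me^{-3h}$, that number is at most $M(4^i+h)$, and $Y_\partial(B)\le M(2^i+h)$.

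Combine Bernstein's inequality, (15), and (16) with $p=3h$. Except with probability $Me^{-3h}$,
$$|e(B)-\lambda\,\mathbb EH_t(B)|\le M\sqrt h\,(2^i+h).$$
There are at most $2e^{2h}$ dyadic squares. So, except with probability $Me^{-h}$, Lemma 3 writes $e$ as a constant plus the divergence of a flow bounded by $Mh^{3/2}=M\epsilon^{3/2}N$.

For small $\epsilon$, Lemma 4 now applies with the constant remainder $4^{-i_0}\xi(\Lambda)$. Its exceptional probability is also at most $e^{-h}$. By (14),
$$\mathbb E\xi(\Lambda)=\lambda L^2(\mu-Nt+d(t))=0 .$$
The variance bounds above, including (16) with $p=2$, give $\mathbb E|\xi(\Lambda)|\le M\sqrt NL$. As in Step 4 of Theorem 1, the expected unmet fraction is at most $Me^{-h/2}$.

Repeat this construction in each tile, independently from slot to slot. Given the geometry, each user has independent service opportunities at a rate no greater than $\lambda$. With an unlimited buffer, its throughput equals that rate. Therefore
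$$\mathcal L:=\mathcal L_N(\Omega/t,\infty)\le Me^{-h/2}.$$

*Step 4: the levels.* Put $\delta=e^{-h/4}$. Lemma 5(a) gives $\mathbb P(b^+\ge t+\delta)\le M\mathcal L/\delta\to0$.

For the other tail, Lemma 5(a), (10) and (14) give
$$N\,\mathbb E(t-\ell)^+=d(t)+\mu\mathcal L .$$
At each small BS of $\Lambda$ away from its boundary, scale the balanced allocation down to load $\min(\ell_x,t-\delta)$. This is a feasible assignment in Step 1, so
$$N\,\mathbb E(t-\delta-\ell)^+\ge d(t-\delta)-M/L\ge d(t)-M\delta-M/L .$$
Subtracting gives $N\delta\,\mathbb P(\ell\le t-\delta)\le\mu\mathcal L+M\delta+M/L$. Hence $\mathbb P(\ell\le t-\delta)\to0$. By (10), the same holds for $b^+$. ∎

## Appendix IV: Proof of Proposition 2

If levels were too concentrated, an added user would often have its load carried very far away. We show that this would force more load across some curve than the users near that curve can supply. The nested triangles below follow Ding and Wirth [16]. We analyze them from small scales to large, using Lemma 5(b) in place of their free energy estimates.

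*Step 1: adding a user rarely crosses a given level.* We claim that
$$\sup_t\ \mathbb P(b<t\le b^+)\to0.\tag{17}$$
Let $U$ be the part of the unit square covered by cells of load less than $t$. Since $b\le b^+$, the Mecke formula shows that the probability in (17) equals $\mathbb E[\,|U|-\Psi(U)/\mu\,]$.

Fix small $s,\delta>0$, and consider cells with $B(x,3s)\subset V_x$. If their BSs lie in a pixel with center $o$, they are convex and contain $B(o,2s)$. Shrink any union of them by the factor $1-\delta$ about $o$. Every square of a grid of mesh $\delta s$ that meets the shrunken union lies inside the original union.

Only boundedly many pixels matter. So, after losing area at most $M_s\delta$, we can replace $U$ by a subset $U'$ formed from grid squares and from cells that do not contain $B(x,3s)$.

Given the BSs, there are at most $2^H$ possible sets $U'$. By Lemma 1(b), $\mathbb EH\le M_{s,\delta}+Ms^2N$. Each such set satisfies $\mathbb Ee^{u(\mu|U'|-\Psi(U'))}\le e^{\mu u^2/2}$ for $u\ge0$. The expected maximum of $\mu|U'|-\Psi(U')$ is therefore at most $\sqrt{2\mu H}$.

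The upper limit in (17) is thus at most $M_s\delta+Ms$. Let $\delta\to0$ and then $s\to0$. This proves (17). The hypothesis of the proposition now gives, for large $N$,
$$\mathbb P(b\in I,\ b^+\in I)\ge m.\tag{18}$$

*Step 2: a family of curves.* Define the signed measure
$$g=\sum_{y\text{ covered}}\delta_y-\sum_x\ell_x\delta_x .$$
It is stationary and has mean zero by (10). For a segment $\sigma$ of length $|\sigma|$, let $P(\sigma)$ count the users within distance $r$ of it. Then $\mathbb EP(\sigma)\le3r\mu|\sigma|$ when $|\sigma|\ge4r$. For a polygonal path, define $P$ by summing over its segments. Set
$$\phi=\Big(\frac{m^2}{1600\,r\sqrt\mu}\Big)^{2/3},\qquad n=\lfloor6\phi^{-2}\rfloor+1,\qquad l_0=\frac{32r}{\phi},\qquad L=4^nl_0 .$$

For an oriented segment $\sigma$, let $\Delta(\sigma)$ be the isosceles triangle on its left with base $\sigma$ and base angle $\phi$. Let $T(\sigma)$ be the corresponding triangle on the middle half of $\sigma$.

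The *straight children* of $\sigma$ are its four quarters. Its *bent children* are its two outer quarters and the two upper sides of $T(\sigma)$. Define $W_0(\sigma)=-P(\sigma)$ and $W_k(\sigma)=\max(X,Y)$, where
$$X=g(T(\sigma))+\sum_{\sigma'\text{ bent}}W_{k-1}(\sigma'),\qquad Y=\sum_{\sigma'\text{ straight}}W_{k-1}(\sigma').$$

To check the geometry, take $\sigma=[0,1]\times\{0\}$ and $\tau=\tan\phi<1$. The triangle on the left upper side of $T(\sigma)$ has vertices $(\frac14,0)$, $(\frac12,\frac\tau4)$ and $(\frac{3-\tau^2}8,\frac\tau4)$. In either option, the four child triangles therefore lie in $\Delta(\sigma)$, in separate vertical strips. In the bent option they also avoid the interior of $T(\sigma)$.

By induction, $W_k(\sigma)$ is the maximum of $g(A)-P(\Gamma)$ over a finite deterministic family of pairs $(A,\Gamma)$. Here $\Gamma$ is a path in $\Delta(\sigma)$ with the endpoints of $\sigma$, and $A\subset\Delta(\sigma)$. The indicator of $A$ is almost everywhere the winding number of $\sigma$ followed by the reverse of $\Gamma$.

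Now $g(A)=\sum_{y,x}f_{yx}(\mathbf 1_A(y)-\mathbf 1_A(x))$. A term is nonzero only if the segment from $y$ to $x$ meets $\sigma\cup\Gamma$. Hence $g(A)\le P(\sigma)+P(\Gamma)$, and for $|\sigma|\ge4r$,
$$\mathbb EW_k(\sigma)\le3r\mu|\sigma|.\tag{19}$$

*Step 3: the two options differ substantially.* Suppose, for a contradiction, that $I$ has length $|I|\le m/(2NL^2)$. Let $l_0\le|\sigma|\le L$ and put $Z=X-Y$. The outer quarters cancel in $Z$.

In the coordinates above, consider the rhombus with vertices $(\frac12,0)$, $(\frac38,\frac\tau8)$, $(\frac12,\frac\tau4)$ and $(\frac58,\frac\tau8)$. It lies in $T(\sigma)$, and its interior avoids every child triangle of both options. Let $\Diamond$ be its concentric half-size copy. In the original scale, $|\Diamond|\ge|\sigma|^2\phi/128$. The distance from $\Diamond$ to the child triangles is at least $|\sigma|\sin\phi/16>r$.

Add a user at $y\in\Diamond$. If it is uncovered, $Z$ does not change. Otherwise $g$ changes by $\delta_y-k_y$, where $k_y$ is a nonnegative measure of mass at most one, by Lemma 5(b). No penalty $P(\Gamma)$ changes.

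Every set $A$ in the bent option contains $y$, and no set in the straight option does. So the bent part of $Z$ rises by an amount in $[1-k_y(\Delta(\sigma)),1]$, and the straight part falls by an amount in $[0,1]$. The change $\nabla_yZ$ thus satisfies
$$0\le1-k_y(\Delta(\sigma))\le\nabla_yZ\le2 .$$

If the levels at $y$ before and after the addition both lie in $I$, then each load changes by at most $|I|$. By (18),
$$\mathbb E\nabla_yZ\ge m-|I|NL^2\ge m/2 .$$

Let $S=\Psi(\Diamond)$, a Poisson variable of mean $\nu=\mu|\Diamond|\ge1$. Put $\psi(S)=\mathbb E[Z\mid S]-\mathbb EZ$. The increments of $\psi$ lie in $[0,2]$, so $\mathbb E\psi(S)^2\le4\nu$. Their mean is at least $m/2$, and $\mathbb E(S-\nu)^4\le4\nu^2$.

The Poisson identity $\mathbb E[\psi(S)(S-\nu)]=\nu\,\mathbb E[\psi(S+1)-\psi(S)]$ and Hölder's inequality give
$$\frac{m\nu}2\le\mathbb E[\psi(S)(S-\nu)]\le(\mathbb E|\psi(S)|)^{1/2}(4\nu)^{1/4}(4\nu^2)^{1/4}.$$
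Consequently,
$$\mathbb E|Z|\ge\tfrac12\mathbb E|\psi(S)|\ge\frac{m^2\sqrt\nu}{32}\ge\frac{m^2|\sigma|\sqrt{\mu\phi}}{400}.\tag{20}$$

*Step 4: iteration.* For $0\le k\le n$, let $u_k$ be the infimum of $\mathbb EW_k(\sigma)/|\sigma|$ over segments with
$$4^kl_0\le|\sigma|\le4^kl_0(\cos\phi)^{-(n-k)}.$$
All these lengths lie in $[l_0,L]$, and the children of such a segment lie in the range for $k-1$. The straight option shows that $u_k\ge u_0\ge-3r\mu$.

The bent option increases the total length by a factor of at most $1+\phi^2/2$, and $\mathbb Eg(T(\sigma))=0$. Using $\max(X,Y)=(X+Y+|Z|)/2$ and (20), we obtain
$$u_k\ge u_{k-1}-\tfrac34r\mu\phi^2+\frac{m^2\sqrt{\mu\phi}}{800}\ge u_{k-1}+r\mu\phi^2,$$
where the last step uses the choice of $\phi$.

Hence $u_n>3r\mu$, which contradicts (19). Therefore $|I|>m/(2NL^2)$. Since $\log L\le M\phi^{-2}\le MN^{2/3}$, the proposition follows. ∎

## References

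[1] L. Chen, C. Liu, X. Hong, C.-X. Wang, J. Thompson and J. Shi, "Capacity and delay tradeoff of secondary cellular networks with spectrum aggregation," arXiv:1612.08778, 2016.

[2] X. Lin, J. G. Andrews and A. Ghosh, "Modeling, analysis and design for carrier aggregation in heterogeneous cellular networks," arXiv:1211.4041, 2012.

[3] B. Błaszczyszyn, M. Jovanovic and M. K. Karray, "Performance laws of large heterogeneous cellular networks," arXiv:1411.7785, 2014.

[4] Y. Zhong, T. Q. S. Quek and X. Ge, "Heterogeneous cellular networks with spatio-temporal traffic: Delay analysis and scheduling," arXiv:1611.08067, 2016.

[5] K. Feng, F. Baccelli and C. Rosenberg, "Performance guarantees of cellular networks with hardcore regulation and scheduling," arXiv:2602.01802, 2026.

[6] I-H. Hou, V. Borkar and P. R. Kumar, "A theory of QoS for wireless," *Proc. IEEE INFOCOM*, 2009.

[7] J. N. Tsitsiklis and K. Xu, "Flexible queueing architectures," *Operations Research*, vol. 65, 2017.

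[8] B. Hajek, "Balanced loads in infinite networks," *Ann. Appl. Probab.*, vol. 6, pp. 48–75, 1996.

[9] V. Anantharam and J. Salez, "The densest subgraph problem in sparse random graphs," *Ann. Appl. Probab.*, vol. 26, pp. 305–327, 2016.

[10] T. Ameen, F. Sentenac and S. H. Yu, "A uniformity principle for spatial matching," arXiv:2601.13426, 2026.

[11] M. Ajtai, J. Komlós and G. Tusnády, "On optimal matchings," *Combinatorica*, vol. 4, pp. 259–264, 1984.

[12] T. Leighton and P. Shor, "Tight bounds for minimax grid matching with applications to the average case analysis of algorithms," *Combinatorica*, vol. 9, pp. 161–187, 1989.

[13] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*, 2nd ed., Springer, 2021.

[14] X. Cheng, F. Otto and M. Palmieri, "Asymptotics of a planar isoperimetric problem with a white-noise volume term," arXiv:2609.08726, 2026; and, with A. Wachtel, "A geometrically linear approximation of min-max optimal matching," arXiv:2609.08680, 2026.

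[15] M. Aizenman and J. Wehr, "Rounding effects of quenched randomness on first-order phase transitions," *Comm. Math. Phys.*, vol. 130, pp. 489–528, 1990.

[16] J. Ding and M. Wirth, "Correlation length of the two-dimensional random field Ising model via greedy lattice animal," arXiv:2011.08768.

[17] P. Calka and N. Chenavier, "Extreme values for characteristic radii of a Poisson-Voronoi tessellation," *Extremes*, vol. 17, 2014.

[18] F. Glover, "Maximum matching in a convex bipartite graph," *Naval Res. Logist. Quart.*, vol. 14, pp. 313–316, 1967.

[19] S. Boucheron, O. Bousquet, G. Lugosi and P. Massart, "Moment inequalities for functions of independent random variables," *Ann. Probab.*, vol. 33, pp. 514–560, 2005.
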